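\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algo}{Algorithm}

\newcommand{\T}{\mathbf{T}^d}
\newcommand{\Z}{\mathbb{Z}^d}
\newcommand{\Fi}{F_{in}}
\newcommand{\Fo}{F_{out}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Spectral Clustering for Geometric Graphs with Many Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study exact recovery in the dense soft geometric block model (SGBM) with $n$ vertices, hidden positions and $k$ communities of equal size. Allem, Avrachenkov, Hoppen, Manjunath and Sibemberg proved that a spectral algorithm succeeds when $k$ is fixed and the Fourier coefficients of the model satisfy non-resonance conditions. We remove these conditions and let $k$ grow. Under a local Lipschitz condition, a polynomial-time spectral algorithm recovers up to $c\sqrt n$ communities, and exhaustive search recovers up to $cn/\log n$. For the geometric block model in any fixed dimension, with edge densities $\mu_{in}\ne\mu_{out}$, we prove that exact recovery has a sharp threshold at
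$k=-\log(1-|\mu_{in}-\mu_{out}|)\,n/\log n$,
and we attain it in polynomial time. The main ingredient is a rotation of the leading eigenvectors that reveals the characters of the torus, which allows us to subtract the geometry from the adjacency matrix.
\end{abstract}

\maketitle

\section{Introduction and Main Results}

The edges of a network seldom have a single cause. Two people may know each other because they live in the same neighborhood, or because they belong to the same club. Someone who sees only the network and wishes to find the clubs has to separate the two effects. When the clubs are small and numerous, nearly every edge is explained by geography, and the separation must be very accurate.

In the absence of geometry, the cost of having many communities is well understood. In the dense Stochastic Block Model (SBM) with $n$ vertices and $k$ equal communities, exact recovery is possible for $k$ up to order $n/\log n$, and polynomial-time algorithms are known for $k$ up to order $\sqrt n$; see Chen and Xu~\cite{CX}. Cole, Friedland and Reyzin~\cite{CFR} reach the latter order with a spectral algorithm. Kothari, Vempala, Wein and Xu~\cite{KVWX} give evidence that efficient algorithms cannot go much further.

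Geometric models have been studied in two settings. For observed positions, recovery was investigated by Abbe, Baccelli and Sankararaman~\cite{ABS}, and sharp thresholds appear in~\cite{AKL,GJ}. For hidden positions, Galhotra, Mazumdar, Pal and Saha~\cite{GMPS} analyzed the Geometric Block Model (GBM) by counting common neighbors, and Yu and Su~\cite{YS} improved their bounds for logarithmic degrees. Avrachenkov, Bobu and Dreveton~\cite{ABD} introduced the soft geometric block model and recovered two communities from an eigenvector in the interior of the spectrum. Allem, Avrachenkov, Hoppen, Manjunath and Sibemberg~\cite{AAHMS} extended this to every fixed $k$. More recently, Avrachenkov, Sibemberg and Van Werde~\cite{ASV} obtained almost exact recovery on general latent spaces, with superlogarithmic degrees and possibly multiple eigenvalues, when all connectivity functions are proportional to one kernel.

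To our knowledge, these results on geometric models all concern a fixed number of communities. G\"osgens and Dreveton~\cite{GD} mention small communities in geometric models as an open direction. The aim of this paper is to determine how many communities can be recovered in the model of~\cite{AAHMS}. We describe the model and the results below, and give formal statements in Section~\ref{sec:statement}.

\subsection{Soft Geometric Block Model}
Let $\T=\mathbb R^d/\Z$ be the flat torus with the $\ell_\infty$ distance. Fix two even measurable functions $\Fi,\Fo\colon\T\to[0,1]$ with integrals $\mu_{in}$ and $\mu_{out}$, and put $\Delta=\Fi-\Fo$. Let $k=k(n)$ divide $n$, and let $\sigma\colon[n]\to[k]$ split the vertices into communities $C_1,\dots,C_k$ of size $s=n/k$. The positions $X_1,\dots,X_n$ are independent and uniform in $\T$. Given the positions, the entries $A_{ij}$, $i<j$, of the adjacency matrix are independent, with
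\begin{equation}\label{eq:model}
\mathbb P(A_{ij}=1\mid X)=\begin{cases}\Fi(X_i-X_j),&\text{if }\sigma_i=\sigma_j,\\ \Fo(X_i-X_j),&\text{otherwise.}\end{cases}
\end{equation}
This is the SGBM. Constant functions give the SBM, and indicators of balls of radii $r_{in}$ and $r_{out}$ give the GBM. Only $A$ is observed. An algorithm is \emph{strongly consistent} if it returns the partition $\{C_1,\dots,C_k\}$ asymptotically almost surely (a.a.s.), that is, with probability tending to one.

Our starting point is the following result.

\begin{theorem}[\cite{AAHMS}]\label{thm:old}
Let $k\ge2$ be fixed and let $\mu_{in}>\mu_{out}>0$. Assume a condition on the Fourier series of $\Fi$ and $\Fo$ at the origin, and assume that
\[
\hat F_{in}(z)+(k-1)\hat F_{out}(z)\ne\mu_{in}-\mu_{out}\ \ (z\in\Z),\qquad
\hat F_{in}(z)-\hat F_{out}(z)\ne\mu_{in}-\mu_{out}\ \ (z\ne0).
\]
Then a.a.s.\ the $k-1$ eigenvalues of $A$ nearest to $\lambda_*=n(\mu_{in}-\mu_{out})/k$ are at distance $\Omega(n)$ from the others. Applying $k$-means to their eigenvectors, followed by a majority vote, is strongly consistent.
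\end{theorem}

The spectral gap behind this theorem disappears when $k\to\infty$. Indeed, $\lambda_*=o(n)$ then lies among the values $n\hat F_{out}(z)$ produced by the geometry. In the one-dimensional GBM, $\Theta(k)$ of these values have the same order of magnitude as $\lambda_*$. We show that the communities can nevertheless be recovered for much larger $k$. Define
\begin{equation}\label{eq:J}
\beta=\sqrt{\Fi\Fo}+\sqrt{(1-\Fi)(1-\Fo)},\qquad J=-\log\int_{\T}\beta(x)^2\,dx .
\end{equation}
An informal version of our main result is as follows.

\begin{theorem}\label{thm:informal}
Assume that $\Fi$ and $\Fo$ differ on a set of positive measure and, if $k=2$, that they are not translates of each other. Let $\varepsilon>0$.
\begin{itemize}
\item[(a)] For fixed $k$, the communities can be recovered in polynomial time.
\item[(b)] If $\Fo$ is Lipschitz on some open set where the two functions differ, then a polynomial-time spectral algorithm recovers the communities for $k\le c\sqrt n$, and exhaustive search recovers them for $k\le cn/\log n$.
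\item[(c)] If $\Fo$ is the indicator of a ball and $\Fi$ is continuous almost everywhere, then the communities can be recovered in polynomial time for $k\le(J-\varepsilon)n/\log n$.
\item[(d)] No estimator recovers the communities if $(J+\varepsilon)n/\log n\le k\le n/2$, even if it is given the positions.
\end{itemize}
\end{theorem}

The assumption in the first sentence is necessary, and it holds whenever $\mu_{in}\neq\mu_{out}$. Hence part (a) alone covers every model in Theorem~\ref{thm:old}. Part (b) reaches the orders known for the SBM. Parts (c) and (d) give a sharp threshold for the GBM, far above $\sqrt n$, at which nothing is lost by hiding the positions or by requiring polynomial time.

Part (a) is the simplest. It combines the similarity distance of Lov\'asz and Szegedy~\cite{LS} with the connectedness of the torus, which plays a similar role in~\cite{ASV}. The rest of the proof has four steps.

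First, we read the geometry from a bounded number of leading eigenvectors. It is known in various settings that such eigenvectors approximate the eigenfunctions of the kernel up to a rotation~\cite{AD,TC}. We remove the rotation by asking that all entries have modulus close to one. This is the constant modulus principle of signal processing~\cite{VP}, and we prove a rigidity estimate which shows that it loses no accuracy.

Second, we subtract $\Fo(X_i-X_j)$ from $A_{ij}$. Since $\Fo$ may be irregular, we give weight zero to the pairs for which this cannot be done reliably. We call the result the \emph{residual matrix} $R$.

Third, we find the communities in $R$. For part (b) we extract them one at a time, adapting the iterated projection of~\cite{CFR} and the rounding of Alon, Krivelevich and Sudakov~\cite{AKS} to blocks that are not constant and may have mean zero. For part (c) we join the pairs that contradict $\Fo$. In the GBM this produces a random annulus graph inside each community, an object used for the same purpose in~\cite{GMPS}. We need the exponential rate of the probability that such a graph is disconnected, and we obtain it from the Macbeath--Kneser sumset inequality.

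Fourth, we prove part (d) by exchanging the labels of two vertices, as is customary for the SBM~\cite{ABH}. Here the two vertices are chosen at nearly the same position. This is why \eqref{eq:J} contains $\int\beta^2$ and not $(\int\beta)^2$.

We now list the algorithms. For a matrix $B$ and $S\subset[n]$, let $B_S$ be obtained from $B$ by setting all entries outside $S\times S$ to zero. The matrix $R$ is constructed in Section~\ref{sec:residual}. Its sign, the constant $\lambda>0$ and the cutoff function $\psi$ are specified in Section~\ref{sec:consistency}.

\begin{algo}[Single linkage, for bounded $k$]\label{alg:link}
Compute the Euclidean distances between the rows of $A^2$. Starting from singletons, merge the two clusters that contain the closest pair of rows not yet in a common cluster, until $k$ clusters remain.
\end{algo}

\begin{algo}[Iterated projection of the residual]\label{alg:peel}
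Set $S=[n]$ and repeat the following $k$ times.
\begin{enumerate}
\item For each $i\in S$, let $T_i\subset S$ index the $s$ entries of largest absolute value in column $i$ of $\psi(R_S/s)$.
\item Among the sets $T_i$, choose a set $T$ that maximizes the largest eigenvalue of $R_T$.
\item Let $C$ be the set of $i\in S$ such that column $i$ of $\psi(R_T/s)R$ has norm at least $\lambda\sqrt s/2$. Output $C$ and remove it from $S$.
\end{enumerate}
In the \emph{exhaustive version}, step 2 runs over all $s$-element subsets of $S$.
\end{algo}

\begin{algo}[Components of the residual]\label{alg:comp}
Compute two residual matrices, one for the region where $\Fo=0$ and one for the region where $\Fo=1$. Join $i$ and $j$ if $|R_{ij}|>n^{-1/4}$ in either matrix, and return the connected components.
\end{algo}

Algorithm~\ref{alg:link} needs only $k$. The other two also use constants and functions determined by $\Fi$ and $\Fo$, whereas the algorithm of~\cite{AAHMS} uses $k$, $\mu_{in}$ and $\mu_{out}$. For the GBM and the SBM this is the same information. Running times count arithmetic operations and evaluations of these fixed functions, and the degree of the polynomial depends on $\Fo$.

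\begin{example}
The example in~\cite{AAHMS} is the one-dimensional GBM with $r_{in}=0.43$, $r_{out}=0.11$ and four communities. For these radii $J=\log(25/9)\approx1.022$. As $n\to\infty$, Algorithm~\ref{alg:comp} recovers up to $1.02\,n/\log n$ communities, while no method recovers $1.03\,n/\log n$ of them.
\end{example}

The paper is organized as follows. Section~\ref{sec:statement} contains the formal statements. Section~\ref{sec:eigen} studies the leading eigenvectors, and Section~\ref{sec:residual} constructs the residual matrix. Algorithms~\ref{alg:link} and~\ref{alg:peel} are analyzed in Section~\ref{sec:consistency}, and the sharp threshold is proved in Section~\ref{sec:sharp}. Section~\ref{sec:final} lists open problems. Standard matrix estimates are collected in the appendix.

\section{Statement of the main result}\label{sec:statement}

For $z\in\Z$, let $e_z(x)=e^{2\pi\mathrm i\langle z,x\rangle}$ and $v_z=(e_z(X_i))_{i\in[n]}$. The Fourier coefficients $\hat g(z)=\int g\,\overline{e_z}$ of a real even function $g$ are real and even. We write $K[g]$ for the matrix with zero diagonal and off-diagonal entries $g(X_i-X_j)$, and $\circ$ for the entrywise product. For vectors and matrices, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_{\max}$ is the largest modulus of an entry. Lebesgue measure is denoted by $\vol$, and
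\[
\eta=\sqrt{(\log n)/n}.
\]
Except in the proof of part (a), implicit constants depend on neither $n$ nor $k$.

We use the following condition.
\begin{itemize}
\item[(L)] There is an open set $U\subset\T$ on which $\Fo$ is locally Lipschitz and such that $\int_U|\Delta|>0$.
\end{itemize}
It requires no regularity of $\Fi$, and none of $\Fo$ outside $U$. For $e\in\{0,1\}$, let $U_e$ be the interior of $\{\Fo=e\}$, and put
\[
J_0=-\log\Big(1-\int_{U_0\cup U_1}|\Delta|\Big).
\]

\begin{theorem}\label{thm:main}
Consider the SGBM \eqref{eq:model} with $2\le k\le n/2$. If $\Delta=0$ a.e., or if $k=2$ and $\Fo=\Fi(\cdot+t)$ a.e.\ for some $t\in\T$, then the law of $A$ does not depend on $\sigma$. Outside these two cases, there are constants $c,k_0>0$, depending only on $\Fi$ and $\Fo$, such that the following hold. In (b) and (c), Algorithm~\ref{alg:link} is used instead when $k<k_0$, and in (c) the constants may also depend on the limit superior.
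\begin{itemize}
\item[(a)] If $k$ is bounded, then Algorithm~\ref{alg:link} is strongly consistent.
\item[(b)] Assume (L). Algorithm~\ref{alg:peel} is strongly consistent if $k\le c\sqrt n$, and its exhaustive version is strongly consistent if $k\le cn/\log n$.
\item[(c)] If $\Fi$ is continuous at almost every point and $\limsup (k\log n)/n<J_0$, then Algorithm~\ref{alg:comp} is strongly consistent.
\item[(d)] If $\liminf(k\log n)/n>J$ and $\sigma$ is uniform among balanced assignments, then every estimator based on $(A,X)$ returns the true partition with probability $o(1)$.
\end{itemize}
\end{theorem}

The constant $J$ is finite unless $\{\Fi(x),\Fo(x)\}=\{0,1\}$ for almost every $x$. Apart from that case, the order $n/\log n$ in (b) is therefore optimal. Moreover, $\beta^2=1-|\Delta|$ wherever $\Fo\in\{0,1\}$, and $\beta=1$ wherever $\Delta=0$. This gives the following consequence.

\begin{corollary}\label{cor:gbm}
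In the setting of Theorem~\ref{thm:main}, suppose that $\Fi$ is continuous at almost every point and that $\Delta=0$ a.e.\ outside $U_0\cup U_1$. Then $J_0=J$, so exact recovery has a sharp threshold at $k=Jn/\log n$, attained in polynomial time. This applies to the GBM in every dimension whenever $\mu_{in}\ne\mu_{out}$, with
\[
J=-\log\big(1-|\mu_{in}-\mu_{out}|\big).
\]
\end{corollary}

Parts (b) and (c) rest on the next two theorems. The first needs no regularity.

\begin{theorem}\label{thm:char}
Let $\theta>0$ differ from all the numbers $|\hat F_{out}(z)|$, and suppose that $W=\{z:|\hat F_{out}(z)|>\theta\}$ has $m\ge1$ elements. There are a constant $k_0$ and a polynomial-time algorithm that computes $u_1,\dots,u_m\in\mathbb C^n$ from $A$ with the following property. If $k\ge k_0$, then a.a.s.\ there are an enumeration $z_1,\dots,z_m$ of $W$ and complex numbers $\omega_a$ of modulus one such that
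\[
\|u_a-\omega_av_{z_a}\|_{\max}=O(\eta)\qquad\text{for all }a\in[m].
\]
\end{theorem}

\begin{theorem}\label{thm:residual}
Let $\Fo$ be locally Lipschitz on an open set $U$, and let $\cK\subset U$ be compact and nonempty. There are a constant $k_0$, an even continuous function $\chi\colon\T\to[0,1]$ that is positive on $\cK$, and a polynomial-time algorithm that computes a real symmetric matrix $R$ from $A$ such that, for $k\ge k_0$, a.a.s.
\[
\big\|R-K[\chi]\circ(A-K[\Fo])\big\|_{\max}=O(\eta).
\]
If $\Fo$ equals a constant $e$ on $U$, we may also arrange that $\Fo=e$ a.e.\ on $\{\chi>0\}$.
\end{theorem}

It is natural to ask whether the bound $\sqrt n$ in (b) can be passed when $\Fo$ stays away from $0$ and $1$. Doing so for any one such model would also pass it for planted cliques.

\begin{proposition}\label{prop:reduction}
Suppose that $q\le\Fo\le1-q$ for some $q>0$. A strongly consistent polynomial-time algorithm for this SGBM yields a randomized one for the SBM with probabilities $1$ and $q$ and the same $k$.
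\end{proposition}

\begin{proof}
Given a graph from that SBM, draw independent uniform positions. Join each pair independently, with probability $\Fi$ if it was an edge and with probability $(\Fo-q\Fi)/(1-q)\in[0,1]$ otherwise, both evaluated at $X_i-X_j$. The new graph has the law \eqref{eq:model}, with the same communities.
\end{proof}

For $q=1/2$ and independent labels, it is shown in~\cite{KVWX} that low-degree polynomials cannot distinguish $k$ planted cliques from $k+1$ when $k\ge n^{1/2+\varepsilon}$. This is evidence of hardness, and we claim no unconditional computational lower bound.

\section{The leading eigenvectors of the SGBM}\label{sec:eigen}

In this section we prove Theorem~\ref{thm:char}. We first show that an orthonormal basis of trigonometric polynomials of nearly constant modulus is close to the basis of characters, with a linear error bound. A unitary matrix is \emph{monomial} if each of its columns has exactly one nonzero entry.

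\begin{lemma}\label{lem:rigid}
Let $W\subset\Z$ have $m$ elements, and let $G=(G_{z,a})$ be a unitary matrix with rows indexed by $W$. Put $p_a=\sum_{z\in W}G_{z,a}e_z$, and let $\rho(G)$ be the largest modulus of a Fourier coefficient of any of the functions $|p_a|^2-1$. Then $G$ is within distance $C_W\,\rho(G)$ of a monomial unitary matrix, where $C_W$ depends only on $W$.
\end{lemma}

\begin{proof}
Suppose first that $\rho(G)=0$. Let $z$ and $z'$ be the largest and smallest frequencies of $p_a$ in lexicographic order. The coefficient of $e_{z-z'}$ in $|p_a|^2$ is $G_{z,a}\overline{G_{z',a}}\ne0$, so $z=z'$. Thus $G$ is monomial.

Let $t$ be the distance from $G$ to the monomial unitary matrices. By compactness and the previous paragraph, it suffices to treat small $t$. Right multiplication by a monomial unitary matrix changes neither $t$ nor $\rho$. We may therefore index the columns by $W$ and assume that $G=I+S$ with $\|S\|=t$. Unitarity gives $S+S^*=O(t^2)$. Extend $S$ by zero to $\Z\times\Z$. For $w\in W$ and $u\ne0$, the coefficient of $e_u$ in $|p_w|^2$ is
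\[
S_{w+u,w}+\overline{S_{w-u,w}}+O(t^2)=S_{w+u,w}-S_{w,w-u}+O(t^2).
\]
Hence $|S_{w+u,w}|\le|S_{w,w-u}|+\rho(G)+O(t^2)$.

Apply this inequality along $w,w-u,w-2u,\dots$. The progression leaves $W$ within $m$ steps, and the corresponding entry of $S$ is then zero. So all off-diagonal entries of $G$ are $O(\rho(G)+t^2)$. The diagonal entries have modulus $1-O(t^2)$, because the columns are unit vectors. It follows that $t=O(\rho(G)+t^2)$, and thus $t=O(\rho(G))$ for small $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Let the columns of $V\in\mathbb R^{n\times m}$ be orthogonal eigenvectors of $A$ for the $m$ eigenvalues of largest absolute value, scaled so that $V^TV=nI$. The algorithm searches a $(1/n)$-net of the unitary group of order $m$, of size $n^{O(m^2)}$, for a matrix $Q$ that minimizes
\begin{equation}\label{eq:objective}
\max_{i,a}\big|\,|(VQ)_{ia}|-1\big|.
\end{equation}
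It returns the columns of $VQ$.

Choose $\gamma>0$ such that $\big||\hat F_{out}(z)|-\theta\big|\ge3\gamma$ for all $z$, and let $k_0\ge1/\gamma$. Let $\Phi$ be the matrix with columns $v_z$, $z\in W$. Let $\Lambda$ be diagonal with entries $\Lambda_z=\hat F_{out}(z)+\hat\Delta(z)/k$, so that $|\Lambda_z|\ge\theta+2\gamma$. Given $X_i$, the variables $A_{ij}e_z(X_j)$, $j\ne i$, are independent and bounded, and their means add up to $n\Lambda_ze_z(X_i)+O(1)$. By Hoeffding's inequality, a.a.s.
\begin{equation}\label{eq:approx}
\|A\Phi-n\Phi\Lambda\|_{\max}=O(n\eta),\qquad \Phi^*\Phi/n=I+O(\eta).
\end{equation}

The matrix $\E[A\mid X]-K[\Fo]$ is block diagonal and has norm at most $s\le\gamma n$. Lemmas~\ref{lem:kernel}(iii) and~\ref{lem:noise} then show that a.a.s.
\[
\Big\|A-\sum_{z\in W}\hat F_{out}(z)v_zv_z^*\Big\|\le(\theta-\gamma)n .
\]
The sum has rank at most $m$, so $\|A(I-\Pi)\|\le(\theta-\gamma)n$, where $\Pi=VV^T/n$. Since $\Pi$ commutes with $A$,
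\[
3\gamma n\,\|(I-\Pi)v_z\|\le\|(I-\Pi)(A-n\Lambda_zI)v_z\|=O(n^{3/2}\eta).
\]
Put $B=V^T\Phi/n$. Then $VB=\Pi\Phi$ and $B^*B=\Phi^*\Pi\Phi/n=I+O(\eta)$. Hence $B=Q_0+O(\eta)$ for a unitary matrix $Q_0$, and
\begin{equation}\label{eq:l2}
\|VQ_0-\Phi\|_F=O(\eta\sqrt n).
\end{equation}

We turn this into an entrywise bound. Write $AV=nVD$ with $D$ diagonal. Multiplying the first relation in \eqref{eq:approx} by $V^T/n^2$ gives $DB=B\Lambda+O(\eta)$. So $D'=Q_0^*DQ_0$ equals $\Lambda+O(\eta)$. The rows of $A$ have norm at most $\sqrt n$, so \eqref{eq:approx} and \eqref{eq:l2} give, entry by entry,
\[
VQ_0D'=\tfrac1nA\Phi+\tfrac1nA(VQ_0-\Phi)=\Phi\Lambda+O(\eta).
\]
Multiplying by $(D')^{-1}=\Lambda^{-1}+O(\eta)$, we obtain $\|VQ_0-\Phi\|_{\max}=O(\eta)$.

In particular, the minimum of \eqref{eq:objective} over the net is $O(\eta)$. For the minimizer $Q$, put $G=Q_0^*Q$, so that $\|VQ-\Phi G\|_{\max}=O(\eta)$. The polynomials of Lemma~\ref{lem:rigid} thus satisfy $|p_a(X_i)|^2-1=O(\eta)$ for all $i$. The frequencies of $|p_a|^2-1$ lie in the finite set $W-W$, and a.a.s.\ the Gram matrix of $(v_z)_{z\in W-W}$ has all eigenvalues at least $n/2$, by Lemma~\ref{lem:kernel}(i). Therefore $\rho(G)=O(\eta)$, and Lemma~\ref{lem:rigid} completes the proof.
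\end{proof}

\section{Proof of Theorem~\ref{thm:residual}}\label{sec:residual}

If $\Fo$ is a.e.\ constant, take $\chi=1$ and $R_{ij}=A_{ij}-\mu_{out}$ for $i\ne j$. Otherwise, choose $\theta$ in Theorem~\ref{thm:char} so small that $W$ generates the same subgroup of $\Z$ as the support of $\hat F_{out}$. This is possible because subgroups of $\Z$ are finitely generated. Define $\iota\colon\T\to\mathbb C^W$ by $\iota(x)=(e_z(x))_{z\in W}$. We first express $\Fo$ near $\cK$ in terms of $\iota$.

\begin{lemma}\label{lem:factor}
There are Lipschitz functions $f,h$ on $\mathbb C^W$, invariant under complex conjugation, such that $0\le f\le h\le1/m!$, $h(\iota(x))>0$ for $x\in\cK$, and
\begin{equation}\label{eq:factor}
f(\iota(x))=h(\iota(x))\,\Fo(x)\qquad\text{for almost every }x\in\T.
\end{equation}
If $\Fo=e$ on $U$, we may take $f=eh$.
\end{lemma}

\begin{proof}
Let $\cN=\{t:\iota(t)=\iota(0)\}$. By the choice of $W$, we have $\Fo(\cdot+t)=\Fo$ a.e.\ for every $t\in\cN$. The map $\iota$ induces an injective homomorphism of the compact Lie group $\T/\cN$, which is a smooth embedding. Hence $\dist(x-y,\cN)=O(\|\iota(x)-\iota(y)\|)$.

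Fix $x_0\in\cK$ and a ball $B(x_0,3r)\subset U$ on which $\Fo$ is Lipschitz. For $x,y\in B(x_0,r)$, let $t\in\cN$ be nearest to $y-x$. Then $x+t$ is within $2r$ of $y$, so it lies in $B(x_0,3r)$. The functions $\Fo$ and $\Fo(\cdot+t)$ are continuous near $x$ and agree a.e., so they agree at $x$. Therefore
\[
|\Fo(x)-\Fo(y)|=|\Fo(x+t)-\Fo(y)|=O(\|\iota(x)-\iota(y)\|).
\]
A real Lipschitz function on a subset of a metric space extends to the whole space. So there is a Lipschitz function $f_0\colon\mathbb C^W\to[0,1]$ with $\Fo(x)=f_0(\iota(x))$ on $B(x_0,r)$. If $\Fo=e$ on $U$, take $f_0=e$. The identity holds a.e.\ on $B(x_0,r)+\cN$, since countably many translates of the ball cover this set.

Let $h_0(y)=\max\{0,r'-\|y-\iota(x_0)\|\}$, with $r'>0$ so small that $h_0(\iota(x))=0$ outside $B(x_0,r)+\cN$. The pair $(h_0f_0,h_0)$ satisfies \eqref{eq:factor}, and $h_0(\iota(x))>0$ near $x_0$. Add finitely many such pairs to cover $\cK$. Then add the pair obtained by conjugating the argument, which also satisfies \eqref{eq:factor} because $\Fo$ is even. Finally, multiply by a small constant.
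\end{proof}

The algorithm knows neither the phases nor the enumeration in Theorem~\ref{thm:char}. The phases cancel in products $u_a(i)\overline{u_a(j)}$, and we try all enumerations. For each bijection $\pi\colon W\to[m]$, define a symmetric matrix $R^\pi$ with zero diagonal by
\[
y^\pi_{ij}=\big(u_{\pi(z)}(i)\,\overline{u_{\pi(z)}(j)}\big)_{z\in W},\qquad
R^\pi_{ij}=h(y_{ij}^\pi)A_{ij}-f(y_{ij}^\pi).
\]
For a permutation $\tau$ of $W$, let $h_\tau(x)$ and $f_\tau(x)$ be the values of $h$ and $f$ at $(e_{\tau(z)}(x))_{z\in W}$, and put $g_\tau=h_\tau\Fo-f_\tau$. These functions are even. As $\pi$ runs over all bijections, $\tau(z)=z_{\pi(z)}$ runs over all permutations of $W$. By Theorem~\ref{thm:char}, a.a.s.
\begin{equation}\label{eq:Rpi}
\big\|R^\pi-K[g_\tau]-K[h_\tau]\circ(A-K[\Fo])\big\|_{\max}=O(\eta).
\end{equation}

Call $\tau$ \emph{good} if $g_\tau=0$ a.e. The identity is good by \eqref{eq:factor}. Choose $\gamma>0$ such that $\max_z|\hat g_\tau(z)|\ge4\gamma$ for all other $\tau$, and increase $k_0$ to at least $1/\gamma$. Splitting $A$ into $\E[A\mid X]$ and noise, and using Lemma~\ref{lem:noise}, we find that a.a.s.
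\[
\|R^\pi-K[g_\tau]\|\le s+4\sqrt n+O(n\eta)\le(\gamma+o(1))n .
\]
If $\tau$ is good, then $K[g_\tau]=0$ almost surely. If it is not, then a.a.s.\ $\|K[g_\tau]\|\ge7\gamma n/2$ by Lemma~\ref{lem:kernel}(ii). Thus a.a.s.\ $\|R^\pi\|\le2\gamma n$ holds exactly when $\tau$ is good. Set
\[
R=\sum_{\pi:\ \|R^\pi\|\le2\gamma n}R^\pi,\qquad \chi=\sum_{\tau\text{ good}}h_\tau .
\]
Summing \eqref{eq:Rpi} gives the required estimate. We have $\chi\le1$, and $\chi\ge h_{\mathrm{id}}>0$ on $\cK$. If $f=eh$, then $h_\tau(\Fo-e)=0$ a.e.\ for every good $\tau$, which gives the last assertion. \qed

\section{Consistency of Algorithm~\ref{alg:link} and Algorithm~\ref{alg:peel}}\label{sec:consistency}

We begin with the exceptional cases of Theorem~\ref{thm:main}. If $\Delta=0$ a.e., the claim is clear. If $k=2$ and $\Fo=\Fi(\cdot+t)$ a.e., subtract $t$ from the positions in $C_2$. The new positions are independent and uniform, and every pair is now joined according to $\Fi$. So the law of $A$ does not depend on $\sigma$. From now on we exclude these two cases.

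\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We may assume that $k$ is fixed. Put $\nu_z=\hat\Delta(z)/k$ and $\kappa_z=\hat F_{out}(z)+\nu_z$. For $a,b\in[k]$ and $r\ge1$, define
\[
B_r(x,a,b)=\sum_{z\in\Z}\big(\kappa_z^r+(k\one_{\{a=b\}}-1)\nu_z^r\big)e_z(x).
\]
Then $B_1$ is the connectivity function in \eqref{eq:model}, as an element of $L^2$. For $r\ge2$ the series converges absolutely, so $B_r$ is continuous. Comparing Fourier coefficients gives
$\frac1k\sum_{a'}B_r(\cdot,a,a')*B_r(\cdot,a',b)=B_{2r}(\cdot,a,b)$.

Given $X_i$ and $X_l$, with $i\ne l$, the entry $(A^2)_{il}$ is a sum of independent indicators. By Hoeffding's inequality, a.a.s.\ $(A^2)_{il}/n=B_2(X_i-X_l,\sigma_i,\sigma_l)+O(\eta)$ for all $i\ne l$. A second application, given $X_i$ and $X_j$, shows that a.a.s., for all $i\ne j$,
\[
\frac1{2n^3}\sum_l\big((A^2)_{il}-(A^2)_{jl}\big)^2=B_4(0,1,1)-B_4(X_i-X_j,\sigma_i,\sigma_j)+O(\eta).
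\]
Denote the main term by $D_{in}(X_i-X_j)$ if $\sigma_i=\sigma_j$, and by $D_{out}(X_i-X_j)$ otherwise. Both functions are continuous, $D_{in}(0)=0$, and
\[
D_{out}(x)=\sum_z\kappa_z^4\big(1-\cos2\pi\langle z,x\rangle\big)+\sum_z\nu_z^4\big(k-1+\cos2\pi\langle z,x\rangle\big).
\]
For $k\ge3$ this is positive, since some $\nu_z$ is nonzero. Suppose that $k=2$ and $D_{out}(t)=0$. Then $e_z(t)\kappa_z=\kappa_z$ and $e_z(t)\nu_z=-\nu_z$ for all $z$. Since $\hat F_{in}=\kappa+\nu$ and $\hat F_{out}=\kappa-\nu$, this means that $\Fo=\Fi(\cdot+t)$ a.e., which was excluded.

Hence $\gamma=\min D_{out}>0$. Choose $r>0$ such that $D_{in}\le\gamma/2$ within distance $r$ of the origin. Partition $\T$ into finitely many equal cubes of side at most $r/2$. A.a.s.\ every cube contains a point of every community, so the pairs at distance at most $r$ connect each community. The rows of $A^2$ for these pairs are closer than the rows for any pair from different communities. Single linkage therefore forms the $k$ communities before it makes any other merge.
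\end{proof}

We turn to part (b). By (L), there is a compact set $\cK\subset U$ with $\int_\cK|\Delta|>0$. Let $R$ and $\chi$ be given by Theorem~\ref{thm:residual}, and put $g=\chi\Delta$, which is not a.e.\ zero. Then
\[
R=M+N+E,\qquad M=\sum_{a=1}^kK[g]_{C_a},\qquad N=K[\chi]\circ(A-\E[A\mid X]),
\]
where a.a.s.\ $\|E\|_{\max}=O(\eta)$. If $\hat g$ takes no positive value, change the signs of $g,R,M,N$ and $E$. Define
\[
\lambda=\max_z\hat g(z)>0,\qquad Y=\{z:\hat g(z)=\lambda\},\qquad \lambda'=\sup_{z\notin Y}\hat g(z)\in[0,\lambda).
\]
Let $\psi$ be $0$ below $(2\lambda'+\lambda)/3$, be $1$ above $(\lambda'+2\lambda)/3$, and be linear in between. Let $\mathcal P$ be the set of trigonometric polynomials with frequencies in $Y$ and unit $L^2$ norm. The next lemma will show that a leading eigenvector of a block of $M$ is spread over almost the whole community.

\begin{lemma}\label{lem:spread}
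For every $\alpha>0$ there is $\zeta>0$ such that the following holds for a given community $C_a$ with probability $1-e^{-\Omega(s)}$. For every $p\in\mathcal P$, at most $\alpha s$ vertices $i\in C_a$ satisfy $|p(X_i)|<\zeta$.
\end{lemma}

\begin{proof}
The zero set of each $p\in\mathcal P$ is null, so $\vol\{|p|\le2\zeta_p\}\le\alpha/2$ for some $\zeta_p>0$. Cover the compact set $\mathcal P$ by finitely many balls in the supremum norm, with centers $p$ and radii $\zeta_p$, and let $\zeta$ be the least radius. If $p'$ lies in the ball around $p$, then $\{|p'|<\zeta\}\subset\{|p|\le2\zeta_p\}$. Apply Hoeffding's inequality to these finitely many sets.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
By part (a) we may assume that $k\ge k_0$. Fix a small $\alpha>0$, take $\zeta$ from Lemma~\ref{lem:spread}, and fix $\varepsilon\le\alpha$ much smaller than $\alpha\zeta^2$. Constants in $O(\cdot)$ below do not depend on $\alpha$, $\zeta$ or $\varepsilon$. Let $v_{a,z}$ be $v_z$ with the entries outside $C_a$ set to zero, and let $\one_i$ be the $i$-th standard basis vector.

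If $s\ge C\log n$ for a large constant $C$, then the following hold a.a.s.
\begin{itemize}
\item[(E1)] Every community satisfies the conclusions of Lemma~\ref{lem:spread}, and those of Lemma~\ref{lem:kernel} for $g$, $Y$ and $\varepsilon$.
\item[(E2)] $|v_{a,z}^*N\one_i|\le\varepsilon s$ for all $a\in[k]$, $z\in Y$ and $i\in[n]$.
\item[(E3)] $\|R_T-M_T\|\le2\varepsilon s$ for all sets $T$ of size $s$.
\end{itemize}
Indeed, (E1) follows from a union bound, and (E2) from Hoeffding's inequality given $X$. For (E3), we have $\|E_T\|=O(\eta s)$, and by Lemma~\ref{lem:noise} the probability that $\|N_T\|>\varepsilon s$ for some $T$ is at most $2(9n)^se^{-\varepsilon^2s^2/4}$. If $k\le\varepsilon\sqrt n/4$, then a.a.s.\ we also have
\begin{itemize}
\item[(E4)] $\|N\|\le4\sqrt n\le\varepsilon s$.
\end{itemize}
The rest of the proof is deterministic.

Let $P_a$ be the orthogonal projector onto the span of $\{v_{a,z}:z\in Y\}$. It is real because $Y=-Y$. By Lemma~\ref{lem:kernel},
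\begin{equation}\label{eq:block}
\|(M_{C_a}-\lambda sI)P_a\|=O(\varepsilon s),\qquad
(I-P_a)M_{C_a}(I-P_a)\preceq(\lambda'+\varepsilon)s\,(I-P_a).
\end{equation}
For a union $S$ of communities, let $P^S$ be the sum of their projectors. The blocks have disjoint supports, so \eqref{eq:block} shows that $M_S$ is within $O(\varepsilon s)$ of $\lambda sP^S+(I-P^S)M_S(I-P^S)$. Lemma~\ref{lem:DK} now gives the following, for symmetric $B$ and small $\delta\ge\varepsilon$:
\begin{equation}\label{eq:perturb}
\|B-M_S\|\le\delta s\quad\Longrightarrow\quad
\operatorname{rank}\psi(B/s)=\operatorname{rank}P^S\ \text{ and }\ \|\psi(B/s)-P^S\|=O(\delta).
\end{equation}

Suppose that, at the start of an iteration, $S$ is a union of $j\ge1$ communities. We show that the algorithm outputs one of them. The theorem then follows by induction.

\smallskip
\emph{Step 1: the chosen set satisfies $\lambda_{\max}(M_T)\ge(\lambda-O(\varepsilon))s$.}
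By (E3), it suffices to find one candidate with this property. In the exhaustive version any community in $S$ will do, so consider the spectral version.

If $B$ and $B'$ are symmetric, with orthonormal eigenpairs $(t_i,x_i)$ and $(t_l',x_l')$, then
\[
\|\psi(B)-\psi(B')\|_F^2=\sum_{i,l}(\psi(t_i)-\psi(t'_l))^2\langle x_i,x'_l\rangle^2=O(\|B-B'\|_F^2),
\]
since $\psi$ is Lipschitz. Use this to remove $E_S$, and apply \eqref{eq:perturb} to $M_S+N_S$, which is allowed by (E4). As $P^S$ has rank $j|Y|$ and $\|E_S\|_F=O(js\eta)$,
\[
\|\psi(R_S/s)-P^S\|_F=O(j\eta)+O(\varepsilon\sqrt j)=O(\varepsilon\sqrt j).
\]
Here we used that $\eta\sqrt k\to0$.

Since $|S|=js$, there is $i\in S$ for which $w=\psi(R_S/s)\one_i$ and $y=P^S\one_i$ satisfy $\|w-y\|=O(\varepsilon/\sqrt s)$. If $i\in C_a$, then $y=P_a\one_i$, and $\|y\|^2=(|Y|+O(\varepsilon))/s$ by Lemma~\ref{lem:kernel}(i). Let $w'$ be $w$ with the entries outside $T_i$ set to zero. It is a best approximation of $w$ with at most $s$ nonzero entries, and $y$ has at most $s$ nonzero entries. Hence $\|w'-y\|\le2\|w-y\|=O(\varepsilon)\|y\|$. By \eqref{eq:block} and $\|M\|\le s$,
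\[
(w')^TM_{T_i}w'=(w')^TMw'\ge(\lambda-O(\varepsilon))s\|w'\|^2 .
\]

\smallskip
\emph{Step 2: $T$ is close to a community.}
The matrix $M_T$ is block diagonal. So there are a community $C_a\subset S$ and a unit vector $x$ supported on $T\cap C_a$ with $x^TM_{C_a}x\ge(\lambda-O(\varepsilon))s$. By \eqref{eq:block},
\[
\lambda-O(\varepsilon)\le\lambda\|P_ax\|^2+\lambda'\|x-P_ax\|^2,
\]
and therefore $\|x-P_ax\|^2=O(\varepsilon)$. By Lemma~\ref{lem:kernel}(i), the entries of $P_ax$ on $C_a$ are $t\,p(X_i)/\sqrt s$ for some $p\in\mathcal P$ and $t\ge1/2$. Since $x$ vanishes outside $T$, we get $\sum_{i\in C_a\setminus T}|p(X_i)|^2=O(\varepsilon s)$. Lemma~\ref{lem:spread} yields
\[
|C_a\setminus T|\le\alpha s+O(\varepsilon s/\zeta^2)\le2\alpha s .
\]

\smallskip
\emph{Step 3: the output is $C_a$.}
Since $|T|=|C_a|$, the matrices $M_T$ and $M_{C_a}$ differ in $O(\alpha s^2)$ entries. Together with (E3), this gives $\|R_T-M_{C_a}\|=O(\sqrt\alpha\,s)$. By \eqref{eq:perturb}, $\|\psi(R_T/s)-P_a\|=O(\sqrt\alpha)$. Both matrices vanish outside $(T\cup C_a)^2$, and the entries of $R$ are bounded. So, for every vertex $i$,
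\[
\|\psi(R_T/s)R\one_i\|=\|P_aR\one_i\|+O(\sqrt{\alpha s}).
\]
By Lemma~\ref{lem:kernel}(ii) and (E2), for $z\in Y$,
\[
v_{a,z}^*R\one_i=\lambda s\,\overline{e_z(X_i)}\,\one_{\{i\in C_a\}}+O(\varepsilon s).
\]
With Lemma~\ref{lem:kernel}(i), this gives $\|P_aR\one_i\|=\big(\lambda|Y|^{1/2}\one_{\{i\in C_a\}}+O(\varepsilon)\big)\sqrt s$. For small $\alpha$, the threshold $\lambda\sqrt s/2$ selects exactly the vertices of $C_a$.
\end{proof}

\section{The sharp threshold}\label{sec:sharp}

We first analyze Algorithm~\ref{alg:comp}. We use the inequality of Macbeath~\cite{Mac} and Kneser~\cite{Kne}: nonempty compact sets $B,B'\subset\T$ satisfy
\begin{equation}\label{eq:kneser}
\vol(B+B')\ge\min\{1,\vol B+\vol B'\}.
\end{equation}
It implies that, on the exponential scale, no way of disconnecting a dense geometric graph is more likely than isolating one vertex.

\begin{lemma}\label{lem:connect}
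Let $g\colon\T\to[0,1]$ be even and continuous at almost every point, and let $0<\delta<\mu=\int g$. Place $s$ independent uniform points in $\T$, and join each pair independently with probability $g(X_i-X_j)$. For large $s$, the graph is disconnected with probability at most $(1-\mu+\delta)^s$.
\end{lemma}

\begin{proof}
Consider the points that have a neighborhood on which $g$ is bounded below by a positive constant. They form an open set containing almost all of $\{g>0\}$, so its measure is at least $\mu$. Hence there are a compact set $H$ with $\vol H\ge\mu-\delta/2$ and constants $r,c_0>0$ such that $g\ge c_0$ within distance $r$ of $H$. Divide $\T$ into $L$ equal closed cubes of side less than $r/2$. Put $\rho=1-\mu+\delta/2$, and fix a small $\tau>0$.

If the graph is disconnected, its vertices split into sets $I$ and $I'$ with no edges between them and $1\le|I|\le|I'|$. If $|I|\le\tau s$, then some vertex has degree less than $\tau s$. Each degree has the law $\mathrm{Bin}(s-1,\mu)$, so this has probability at most
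\begin{equation}\label{eq:small}
s\sum_{l\le\tau s}\binom sl\rho^{(1-\tau)s-1}.
\end{equation}

Now suppose that $|I|>\tau s$. Let $B$ be the union of the cubes that contain at least $\tau s/L$ points of $I$, and define $B'$ in the same way from $I'$. Both are nonempty, and all but at most $2\tau s$ points lie in $B\cup B'$.

If $B-B'$ meets $H$, then at least $(\tau s/L)^2$ pairs in $I\times I'$ have connection probability at least $c_0$. Given the positions, the probability that some such split has no crossing edge is at most $2^s(1-c_0)^{(\tau s/L)^2}\le e^{-\Omega(s^2)}$.

Otherwise $B$ is disjoint from $B'+H$. As $\vol B>0$, inequality \eqref{eq:kneser} gives $\vol B+\vol B'\le1-\vol H\le\rho$. So a union of cubes of measure at most $\rho$ contains all but $2\tau s$ points. This has probability at most
\begin{equation}\label{eq:large}
2^L\sum_{l\le2\tau s}\binom sl\rho^{(1-2\tau)s}.
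\end{equation}
For small enough $\tau$, both \eqref{eq:small} and \eqref{eq:large} are $o((1-\mu+\delta)^s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
For $e\in\{0,1\}$, choose a finite union of closed cubes $\cK_e=-\cK_e\subset U_e$, possibly empty. Put $g=|\Delta|\one_{\cK_0\cup\cK_1}$ and $\mu=\int g$. We may choose these sets and $\delta\in(0,\mu)$ so that
\begin{equation}\label{eq:room}
\limsup\,(k\log n)/n<-\log(1-\mu+\delta).
\end{equation}
Algorithm~\ref{alg:comp} uses the matrix of Theorem~\ref{thm:residual} for each pair $(U_e,\cK_e)$ with $\cK_e\ne\emptyset$. Let $\chi_e$ be the corresponding weight. By part (a) we may assume that $k\ge k_0$.

If $\sigma_i\ne\sigma_j$, then almost surely either $\chi_e(X_i-X_j)=0$ or $A_{ij}=\Fo(X_i-X_j)=e$. In both cases the residual is $O(\eta)$. So a.a.s.\ the algorithm joins no pair from different communities.

Call a pair \emph{marked} if $X_i-X_j\in\cK_e$ and $A_{ij}\ne e$ for some $e$. Since $\chi_e$ is bounded away from zero on $\cK_e$, a.a.s.\ the algorithm joins all marked pairs. Given the positions, pairs within a community are marked independently with probability $g(X_i-X_j)$. By Lemma~\ref{lem:connect} and \eqref{eq:room}, the probability that the marked pairs fail to connect some community is at most $k(1-\mu+\delta)^s\le k/n=o(1)$.
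\end{proof}

It remains to prove the converse, which holds for arbitrary measurable functions.

\begin{proof}[Proof of Theorem~\ref{thm:main}(d)]
Here $0<J<\infty$. Put $\bar\beta=e^{-J}=\int\beta^2$ and $t=s-1\ge1$. There is $\varepsilon>0$ such that $sJ\le(1-2\varepsilon)\log n$ for large $n$. Hence $\omega=k\bar\beta^t\ge n^\varepsilon$. Let $\delta=\varepsilon/5$.

Condition on $\sigma$. Choose a vertex $i_a$ in each community $C_a$, and condition also on the positions $x_a=X_{i_a}$. All estimates below are uniform in these positions. Define
\[
\beta_{ab}=\int_{\T}\beta(x_a-y)\beta(x_b-y)\,dy\le\bar\beta .
\]
Translations are continuous in $L^2$, so $\beta_{ab}\ge\bar\beta^{1+\delta}$ whenever $x_a$ and $x_b$ lie in the same cube of a sufficiently fine fixed grid. By the pigeonhole principle, there is a set $\mathcal A\subset[k]$ of size $\Omega(k)$ on which this always holds. In particular, $\beta_{ab}^t\ge n^{-\delta}\bar\beta^t$ for $a,b\in\mathcal A$.

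Let $p_x$ and $q_x$ be the Bernoulli mass functions with means $\Fi(x)$ and $\Fo(x)$. For distinct $a,b\in\mathcal A$, put
\[
L_{ab}=\prod_{l\in C_a\setminus\{i_a\}}
\left(\frac{q_{x_a-X_l}(A_{i_al})\;p_{x_b-X_l}(A_{i_bl})}{p_{x_a-X_l}(A_{i_al})\;q_{x_b-X_l}(A_{i_bl})}\right)^{1/2}.
\]
The denominators are almost surely positive. Exchanging the labels of $i_a$ and $i_b$ multiplies the likelihood of $A$ given $X$ by $(L_{ab}L_{ba})^2$. The families $(L_{ab})_b$ are independent for different $a$, and the factors indexed by different $l$ are independent. Averaging first over the edges and then over $X_l$, we obtain, for distinct $a,b,b'$,
\begin{equation}\label{eq:moments}
\E L_{ab}=\beta_{ab}^t,\qquad \E[L_{ab}L_{ab'}]\le\beta_{bb'}^t\le\bar\beta^t .
\end{equation}
For the second relation, note that the shared edge contributes a likelihood ratio, whose mean is at most one.

We next truncate. Let $\tilde L_{ab}=L_{ab}$ if $n^{-\delta}\le L_{ab}\le n^\delta$, and $\tilde L_{ab}=0$ otherwise. Consider the probability measure with density $L_{ab}/\beta_{ab}^t$. Under it, the triples $(X_l,A_{i_al},A_{i_bl})$ are independent, with density
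\[
\beta_{ab}^{-1}\sqrt{p_{x_a-y}(e)\,q_{x_a-y}(e)\,p_{x_b-y}(e')\,q_{x_b-y}(e')}
\]
at $(y,e,e')$. So $\log L_{ab}$ is a sum of $t$ independent copies of a variable $\xi$. Since $\Fi$ and $\Fo$ are even, the map $(y,e,e')\mapsto(x_a+x_b-y,e',e)$ preserves the density and changes the sign of $\xi$. Thus $\xi$ is symmetric. The mean of $\exp(\xi)$ is at most $1/\beta_{ab}$, so the variance of $\xi$ is at most $2/\beta_{ab}$. As $t=O(\log n)$, Chebyshev's inequality shows that $|\log L_{ab}|\le\delta\log n$ with probability $1-o(1)$ under this measure. Equivalently, $\E\tilde L_{ab}=(1-o(1))\beta_{ab}^t$.

Let $Z=\sum\tilde L_{ab}\tilde L_{ba}$, where the sum is over unordered pairs in $\mathcal A$. Each term is at most $n^{2\delta}$, and terms with disjoint pairs are independent. By \eqref{eq:moments}, the product of two terms that share one index has mean at most $\bar\beta^{3t}$. Therefore
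\[
\E Z=\Omega(\omega^2n^{-2\delta}),\qquad \operatorname{Var}Z\le n^{2\delta}\,\E Z+\omega^3 .
\]
So $\operatorname{Var}Z/(\E Z)^2=O(n^{4\delta}/\omega)=o(1)$, and a.a.s.\ $Z\ge\E Z/2$. Each nonzero term of $Z$ is at least $n^{-2\delta}$, so a.a.s.
\[
\sum_{\{a,b\}\subset\mathcal A}(L_{ab}L_{ba})^2\ge n^{-2\delta}Z=\Omega(\omega^2n^{-4\delta})\ge n^\varepsilon .
\]

Since $s\ge2$, the exchanges produce distinct balanced partitions, all different from the true one. The prior is uniform, so a.a.s.\ the true partition has posterior probability at most $n^{-\varepsilon}$ given $(A,X)$. For any estimator, the probability that it is correct while its output has posterior probability at most $n^{-\varepsilon}$ is at most $n^{-\varepsilon}$. Its success probability is therefore $o(1)$.
\end{proof}

\section{Final remarks}\label{sec:final}

The non-resonance conditions and the restriction to fixed $k$ in Theorem~\ref{thm:old} come from the need to isolate one eigenspace of $A$. After the geometry is subtracted, the communities occupy the top of the spectrum, and their number can be as large as in the SBM. For the GBM, efficient recovery continues up to the information-theoretic limit. We leave the following questions open.
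\begin{enumerate}
\item What is the sharp constant when $J_0<J$? Under (L), we have determined only the order $n/\log n$.
\item Is condition (L) needed in Theorem~\ref{thm:main}(b)?
\item Can the same range of $k$ be reached without knowledge of $\Fi$ and $\Fo$, or with communities of unequal sizes?
\item How many communities can be recovered efficiently when $\Fo$ approaches $0$ or $1$ but is not equal to either on an open set? Neither Theorem~\ref{thm:main}(c) nor Proposition~\ref{prop:reduction} applies in this case.
\end{enumerate}

\appendix
\section{Auxiliary Results}

The first lemma is a form of the finite-rank approximation of kernel matrices used by Koltchinskii and Gin\'e~\cite{KG}.

\begin{lemma}\label{lem:kernel}
Let $g\colon\T\to[-1,1]$ be even and measurable, let $Y=-Y\subset\Z$ be finite, and let $\varepsilon>0$. Form $K[g]$ and the vectors $v_z$ from $\ell$ independent uniform points. There is $c>0$ such that, for large $\ell$, the following hold with probability at least $1-e^{-c\ell}$.
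\begin{itemize}
\item[(i)] The Gram matrix of $(v_z)_{z\in Y}$ is within $\varepsilon\ell$ of $\ell I$ in operator norm.
\item[(ii)] $\|K[g]v_z-\ell\hat g(z)v_z\|_{\max}\le\varepsilon\ell$ for all $z\in Y$.
\item[(iii)] All eigenvalues of $K[g]-\sum_{z\in Y}\hat g(z)v_zv_z^*$ lie between $(\inf_{z\notin Y}\hat g(z)-\varepsilon)\ell$ and $(\sup_{z\notin Y}\hat g(z)+\varepsilon)\ell$.
\end{itemize}
\end{lemma}

\begin{proof}
Parts (i) and (ii) follow from Hoeffding's inequality and a union bound. For entry $i$ in (ii), condition on $X_i$ and use $\int g(X_i-y)e_z(y)\,dy=\hat g(z)e_z(X_i)$.

For (iii), choose a finite symmetric set $Y'\supset Y$ such that $h=g-\sum_{z\in Y'}\hat g(z)e_z$ has $L^2$ norm at most $\varepsilon/4$. The function $h$ is bounded, so moving one point changes $\|K[h]\|_F^2$ by $O(\ell)$. By the bounded differences inequality, $\|K[h]\|_F\le\varepsilon\ell/3$ with probability $1-e^{-\Omega(\ell)}$. The matrix in (iii) equals
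\[
K[h]+\sum_{z\in Y'\setminus Y}\hat g(z)v_zv_z^*-\Big(\sum_{z\in Y'}\hat g(z)\Big)I .
\]
By (i) for $Y'$ and $\varepsilon/3$, we have $0\preceq\sum_{z\in Y'\setminus Y}v_zv_z^*\preceq(1+\varepsilon/3)\ell I$. The claim follows, since $|\hat g|\le1$ and $\inf_{z\notin Y}\hat g(z)\le0\le\sup_{z\notin Y}\hat g(z)$.
\end{proof}

\begin{lemma}\label{lem:noise}
Let $N$ be a symmetric $\ell\times\ell$ matrix with zero diagonal. Suppose that its entries above the diagonal are independent and centered, and that each takes values in an interval of length one. Then $\mathbb P(\|N\|\ge t)\le2\cdot9^\ell e^{-t^2/4}$. In particular, a.a.s.\ $\|N\|\le4\sqrt\ell$.
\end{lemma}

\begin{proof}
The unit sphere has a $(1/4)$-net of size at most $9^\ell$, and $\|N\|\le2\max|x^TNx|$ over this net. For each $x$, Hoeffding's inequality gives $\mathbb P(|x^TNx|\ge t/2)\le2e^{-t^2/4}$, since $\sum_{i<j}4x_i^2x_j^2\le2$.
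\end{proof}

The last lemma combines Weyl's inequality with the Davis--Kahan theorem~\cite{DK}.

\begin{lemma}\label{lem:DK}
Let $B_0$ be symmetric, with largest eigenvalue $\lambda$ and corresponding spectral projector $P$, and let its other eigenvalues be at most $\lambda-\gamma$. Let $B$ be symmetric with $\|B-B_0\|\le\delta\le\gamma/4$. Then exactly $\operatorname{rank}P$ eigenvalues of $B$ are at least $\lambda-\delta$, and the others are at most $\lambda-\gamma+\delta$. The spectral projector $P'$ of the former satisfies $\|P'-P\|\le2\delta/\gamma$.
\end{lemma}

\end{document}
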